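\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\col}[1]{\mathrm{col}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}

\begin{document}

\title{Infinite-Horizon Constrained Linear-Quadratic Difference Games:
Equilibrium Conditions and an Existence Test Beyond Monotonicity}
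\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns infinite-horizon linear-quadratic difference games with coupled affine inequality constraints, under standard definiteness, stabilizability and detectability hypotheses. Mohapatra showed that square-summable solutions of a linear complementarity system yield open-loop generalized Nash equilibria. We prove the converse under a constraint qualification that holds whenever the origin is strictly feasible, and show that the converse can fail without it. For a strictly feasible origin, an equilibrium exists if and only if a finite complementarity problem with a terminal test is solvable for some horizon. We then give a frequency-domain condition under which every feasible initial state has an equilibrium, provided that the origin is strictly feasible and the feasible trajectories are uniformly bounded. The condition covers games that are not monotone for any weighting of the players, and it yields an a priori bound on the horizon. In general, existence is undecidable, even for two players with box constraints.
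\end{abstract}
\begin{IEEEkeywords}
Difference games; open-loop generalized Nash equilibrium; linear complementarity system; Zames--Falb multiplier; undecidability
\end{IEEEkeywords}

\section{Introduction}
In a dynamic game, several decision makers steer a common system, each according to her own objective \cite{Basar}. When they also share resources or safety limits, the actions available to one player depend on those of the others. The natural solution concept is then the generalized Nash equilibrium \cite{Rosen}. We consider open-loop generalized Nash equilibria (OL-GNE) of linear-quadratic (LQ) difference games over an infinite horizon.

Finite-horizon LQ games with affine constraints were reduced to complementarity problems in \cite{Reddy,MR}. Unconstrained infinite-horizon games have been analyzed through Riccati equations and invariant subspaces \cite{Monti,Salizzoni} and through winding numbers \cite{Okano}. In the constrained case, a solution of a finite variational inequality extends to an infinite-horizon equilibrium if its terminal state lies in a suitable invariant set \cite{Benenati,Baghbadorani}. Carlson and Haurie \cite{CH96,CH00} proved existence of overtaking equilibria for classes of concave games under Rosen's strict diagonal concavity, which is a weighted monotonicity condition.

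The closest work is that of Mohapatra \cite{M}, whose model we adopt. Its main result \cite[Theorem~4]{M} states that every square-summable solution of a linear complementarity system (LCS) gives an OL-GNE. Under a spectral assumption, \cite[Theorems~5 and~6]{M} construct such solutions from a finite problem of horizon $K$, if that problem is solvable. Three questions remain open there: whether every equilibrium arises in this way, when the finite problem is solvable, and how large $K$ must be.

\textit{Contributions:} We address these questions under Assumption~\ref{a:basic} below, which is part of the standing hypotheses of \cite{M}.

First, we turn the sufficient condition of \cite{M} into an equivalence, with each player carrying a multiplier for every constraint that binds her (Theorems~\ref{t:nec} and~\ref{t:suf}). Necessity uses a constraint qualification that is void when the origin is strictly feasible. Some qualification is needed: the LCS is presented as necessary in \cite[Section~III-A]{M}, but Example~\ref{e:cq} has an equilibrium with no multipliers. For a strictly feasible origin, the finite reformulation is also necessary and sufficient for existence, with no spectral assumption (Theorem~\ref{t:finite}).

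Second, we give a frequency-domain condition under which an OL-GNE exists for every feasible initial state, when the origin is strictly feasible and the feasible trajectories are uniformly bounded (Theorem~\ref{t:exist}). The condition does not require monotonicity (Example~\ref{e:zf}). It exploits the time invariance of the constraints through the multipliers of Zames and Falb \cite{ZF,WB}, which come from absolute stability theory and were applied to quadratic programs in feedback loops in \cite{Heath}. We know of no earlier use of them to prove existence of equilibria. The theorem also bounds $K$ linearly in the least energy of a feasible trajectory, and this order is attained (Example~\ref{e:sharp}). For a single player, finite-horizon reductions of this kind go back to \cite{CM,SR}.

Third, we show that no algorithm decides existence under the hypotheses of \cite{M} alone, and that $K$ then has no computable bound (Theorem~\ref{t:undec}).

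Section~\ref{s:model} sets up the game, and Section~\ref{s:gne} characterizes its equilibria. Section~\ref{s:finite} treats the finite reformulation and Section~\ref{s:exist} treats existence. Section~\ref{s:ex} contains the examples, and Section~\ref{s:concl} concludes.

\textit{Notation:} A prime denotes transposition, $*$ the adjoint, and $\He X=(X+X^*)/2$. We write $\col{\cdot}$ for stacking and $\oplus$ for block diagonal matrices. The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $\ell^2$ (or $\|\cdot\|$ to an operator norm). The entrywise negative part is $a^-=\max(-a,0)$. Sequences indexed by $k\ge0$ are extended by zero to $\mathbb Z$, and $S$ is the delay, $(Sz)_k=z_{k-1}$. We put $\hat z(\zeta)=\sum_kz_k\zeta^{-k}$ on the unit circle $\T$. A real rational matrix $\Psi(\zeta)=\sum_j\Psi_j\zeta^{-j}$ with no pole on $\T$ acts on $\ell^2(\mathbb Z)$ by convolution, and its coefficients $\Psi_j$ decay exponentially. The letter $c$ denotes positive constants that may change from line to line.

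\section{Infinite-Horizon Games with Coupled Constraints}\label{s:model}
Player $i\in\{1,\dots,N\}$ chooses $u^i_k\in\R^{m_i}$, $k\ge0$. With $u_k=\col{u^i_k}_{i=1}^N$ and a given $x_0\in\R^n$, the dynamics, constraints and costs are
\begin{subequations}\label{game}
\begin{align}
&x_{k+1}=Ax_k+\bar Bu_k,\qquad \bar B=[B^1\ \cdots\ B^N],\label{dyn}\\
&\bar Mx_k+\bar Nu_k+r\ge0,\qquad \bar N=[\bar N^1\ \cdots\ \bar N^N],\label{con}\\
&J^i=\tfrac12\sum_{k=0}^\infty\Big(x_k'Q^ix_k+\sum_{j=1}^Nu_k^{j\prime}R^{ij}u^j_k\Big).
\end{align}
\end{subequations}

\begin{assumption}\label{a:basic}
$r\ge0$, and for each $i$, $Q^i\succeq0$, $R^{ii}\succ0$, $(A,B^i)$ is stabilizable and $(A,Q^i)$ is detectable.
\end{assumption}

This is contained in \cite[Assumption~1 and Remark~1]{M}. Write $z_k=\col{x_k,u_k}$, $C=[\bar M\ \bar N]$ and $\cP=\{y:Cy+r\ge0\}$. The origin is \emph{strictly feasible} if $r>0$. In that case we fix $\rho>0$ such that $Cy+r>0$ whenever $|y|\le\rho$.

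In \cite{M}, a profile is admissible if $u\in\ell^2$, \eqref{con} holds, the cost is finite and $x_k\to0$. By detectability this forces $x\in\ell^2$; see the proof of \cite[Lemma~4]{M}. The admissible trajectories therefore form the closed convex set
\[
\cC(x_0)=\{z\in\ell^2:\ z\text{ starts at }x_0\text{ and satisfies \eqref{dyn}, \eqref{con}}\}.
\]
Let $\X_0=\{x_0:\cC(x_0)\ne\emptyset\}$. Let $\cV$ be the Hilbert space of square-summable solutions $\delta=(\xi,v)$ of \eqref{dyn} with $\xi_0=0$. The deviations of player $i$ form the closed subspace $\cV^i=\{\delta\in\cV:v^j=0\text{ for }j\neq i\}$, which is invariant under $S$.

\begin{definition}
A trajectory $z\in\cC(x_0)$ is an OL-GNE if $J^i(z)\le J^i(z+\delta)$ for all $i$ and all $\delta\in\cV^i$ with $z+\delta\in\cC(x_0)$.
\end{definition}

Since $J^i$ is convex along $\cV^i$, this holds if and only if, for each $i$,
\begin{equation}\label{foc}
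g^i(\delta):=\sum_{k=0}^\infty\big(x_k'Q^i\xi_k+u_k^{i\prime}R^{ii}v^i_k\big)\ge0
\quad\text{for all }\delta\in\cV^i\text{ with }z+\delta\in\cC(x_0).
\end{equation}

\section{Open-Loop Generalized Nash Equilibria}\label{s:gne}
The LCS associated with \eqref{game} consists of \eqref{dyn} and, for all $i$ and $k\ge0$,
\begin{subequations}\label{lcs}
\begin{align}
\lambda^i_k&=Q^ix_k+A'\lambda^i_{k+1}-\bar M'\mu^i_k,\label{lcs1}\\
0&=R^{ii}u^i_k+B^{i\prime}\lambda^i_{k+1}-\bar N^{i\prime}\mu^i_k,\label{lcs2}\\
0&\le Cz_k+r\ \perp\ \mu^i_k\ge0.\label{lcs3}
\end{align}
\end{subequations}

\begin{remark}\label{r:blocks}
In \cite{M} the rows of \eqref{con} are grouped into one block per player. All blocks enter the definition of admissibility, but $\mu^i$ is supported on the $i$th block. Solutions of that system are thus solutions of \eqref{lcs}. If the $i$th block contains every row that player $i$ can influence, the proofs below apply with that block in place of \eqref{con} and give exactly the system of \cite{M}.
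\end{remark}

\subsection{Necessary Conditions}
Call row $l$ of \eqref{con} \emph{critical for player $i$} if $r_l=0$ and $(C\delta_k)_l\neq0$ for some $\delta\in\cV^i$ and some $k$.

\begin{assumption}\label{a:cq}
For each $i$ there is $\pi\in\cV^i\cap\ell^1$ such that, for every row $l$ critical for player $i$, the sequence $((C\pi_k)_l)_{k\ge0}$ is nonnegative and not identically zero.
\end{assumption}

This assumption involves neither $x_0$ nor the equilibrium. It is void if $r>0$. It also holds if $A$ is Schur stable and the rows with $r_l=0$ are nonnegativity constraints on controls: take for $\pi$ the response to one positive impulse. In that case infinitely many constraints may be active.

\begin{lemma}\label{l:mult}
Let Assumptions~\ref{a:basic} and~\ref{a:cq} hold, let $z$ be an OL-GNE, and fix $i$. Then there is $\mu^i\in\ell^2$ satisfying \eqref{lcs3} such that $g^i(\delta)=\sum_k\mu_k^{i\prime}C\delta_k$ for all $\delta\in\cV^i$.
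\end{lemma}
\begin{proof}
Rows with $r_l=0$ that are not critical are unaffected by $\cV^i$. We give them zero multipliers and discard them. Put $s_k=Cz_k+r$. Since $z_k\to0$, there is $T$ such that $s_{k,l}\ge r_l/2$ whenever $k\ge T$ and $r_l>0$.

Replacing $\pi$ by a multiple of a finite sum of its delays, we may assume that $(C\pi_{k_0})_l\ge1$ for all critical $l$ at one time $k_0$. Let $T_1=T+k_0$. For a nonnegative $d=(d_{k,l})\in\ell^2$, define
\[
Ed=\sum_{k\ge T_1}|d_k|\,S^{k-k_0}\pi .
\]
By Young's convolution inequality, $Ed\in\cV^i$ and $\|Ed\|\le c\|d\|$. Moreover, $Ed$ vanishes before time $T$, and on the critical rows
\begin{equation}\label{repair}
C(Ed)_k\ge0\ \text{ for all }k,\qquad C(Ed)_k\ge d_k\ \text{ for }k\ge T_1 .
\end{equation}
Let $I=\{(k,l):s_{k,l}=0\}$ and $H\delta=((C\delta_k)_l)_{(k,l)\in I}$. If $(k,l)\in I$, then $k<T$ or $l$ is critical.

\noindent\textbf{Step 1:} We show that $H\delta\ge0$ implies $g^i(\delta)\ge0$. For $t>0$ let $d^t_k=(s_k+tC\delta_k)^-$. Each entry of $d^t/t$ vanishes for small $t$ and is bounded by the modulus of the corresponding entry of $C\delta$. Hence $\|d^t\|=o(t)$ by dominated convergence, and for small $t$ we have $d^t_k=0$ for all $k<T_1$. For small $t$, the trajectory $z+t\delta+Ed^t$ is then feasible. On critical rows this follows from \eqref{repair}. On the other rows it follows from $d^t_k=0$ when $k<T$, and from $s_{k,l}\ge r_l/2$ when $k\ge T$. Now \eqref{foc} gives $tg^i(\delta)+o(t)\ge0$.

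\noindent\textbf{Step 2:} We show that
\begin{equation}\label{calm}
g^i(\delta)\ge-c_0\|(H\delta)^-\|\qquad\text{for all }\delta\in\cV^i
\end{equation}
with some constant $c_0$. Let $H_0$ consist of the finitely many components of $H$ with $k<T_1$. Hoffman's bound \cite{Hoffman} states that the distance from $\delta$ to the cone $\{H_0\delta\ge0\}$ is at most $c|(H_0\delta)^-|$; it applies because $(\ker H_0)^\perp$ is finite dimensional. So there is $\delta^1\in\cV^i$ with $H_0(\delta+\delta^1)\ge0$ and $\|\delta^1\|\le c\|(H\delta)^-\|$. Let $d=(H(\delta+\delta^1))^-$, extended by zero outside $I$. Then $\|d\|\le c\|(H\delta)^-\|$, and $H(\delta+\delta^1+Ed)\ge0$ by \eqref{repair}. Step~1 and the continuity of $g^i$ give \eqref{calm}.

\noindent\textbf{Step 3:} The set $\{H^*\mu:\mu\in\ell^2(I),\ \mu\ge0,\ \|\mu\|\le c_0\}$ is convex and weakly compact. If it did not contain $g^i$, separation would give $\delta$ with
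$g^i(\delta)<\min_\mu\ip{\mu}{H\delta}=-c_0\|(H\delta)^-\|$,
contrary to \eqref{calm}. Thus $g^i=H^*\mu$ for some such $\mu$, which we extend by zero outside $I$.
\end{proof}

\begin{theorem}\label{t:nec}
Let Assumptions~\ref{a:basic} and~\ref{a:cq} hold. For every OL-GNE $z$ there are $\lambda^i,\mu^i\in\ell^2$, $i=1,\dots,N$, satisfying \eqref{lcs}. If $r>0$, each $\mu^i$ has finite support.
\end{theorem}
\begin{proof}
Take $\mu^i$ from Lemma~\ref{l:mult}. On the space of all $(\xi,v^i)\in\ell^2$ with $\xi_0=0$, consider the functional
\[
\sum_k\big[(Q^ix_k-\bar M'\mu^i_k)'\xi_k+(R^{ii}u^i_k-\bar N^{i\prime}\mu^i_k)'v^i_k\big].
\]
It vanishes on the kernel of the bounded map $(\xi,v^i)\mapsto(\xi_{k+1}-A\xi_k-B^iv^i_k)_{k\ge0}$. This map is onto $\ell^2$, as one sees by taking for $v^i$ a stabilizing feedback of $\xi$. By the closed range theorem, the functional equals $\sum_k\lambda^{i\prime}_{k+1}(\xi_{k+1}-A\xi_k-B^iv^i_k)$ for some $(\lambda^i_k)_{k\ge1}\in\ell^2$. Comparing coefficients gives \eqref{lcs2} for $k\ge0$ and \eqref{lcs1} for $k\ge1$. We define $\lambda^i_0$ by \eqref{lcs1}. If $r>0$, then $Cz_k+r>0$ for large $k$, so $\mu^i_k=0$ there.
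\end{proof}

\subsection{Sufficient Conditions}
The classical convexity argument gives sufficiency. It needs neither the positive definite Riccati solutions of \cite[Assumption~2]{M} nor summability of the multipliers.

\begin{theorem}\label{t:suf}
Let Assumption~\ref{a:basic} hold. If $(z,\lambda,\mu)$ solves the LCS, $z\in\ell^2$ and $\liminf_k|\lambda^i_k|<\infty$ for each $i$, then $z$ is an OL-GNE. Consequently, if Assumption~\ref{a:cq} also holds, the OL-GNE are exactly the trajectories of the square-summable solutions of the LCS.
\end{theorem}
\begin{proof}
Let $\delta\in\cV^i$ and $z+\delta\in\cC(x_0)$. By \eqref{lcs3}, $\mu_k^{i\prime}C\delta_k=\mu_k^{i\prime}(C(z_k+\delta_k)+r)\ge0$. From \eqref{lcs1}, \eqref{lcs2} and $\xi_0=0$,
\[
\sum_{k<T}\big(x_k'Q^i\xi_k+u_k^{i\prime}R^{ii}v^i_k\big)
=\sum_{k<T}\mu_k^{i\prime}C\delta_k-\lambda_T^{i\prime}\xi_T\ge-\lambda_T^{i\prime}\xi_T .
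\]
Let $T\to\infty$ along a sequence on which $\lambda^i_T$ is bounded. Since $\xi_T\to0$, we obtain \eqref{foc}. The last claim follows with Theorem~\ref{t:nec}.
\end{proof}

\section{Reformulation as a Finite Problem}\label{s:finite}
Let $R=\oplus_iR^{ii}$, $B=\oplus_iB^i$, $Q=\col{Q^i}_{i=1}^N$, $\lambda_k=\col{\lambda^i_k}_{i=1}^N$ and $p_k=\col{x_k,\lambda_k}$. When the multipliers vanish, \eqref{dyn}, \eqref{lcs1} and \eqref{lcs2} read $u_k=-R^{-1}B'\lambda_{k+1}$ and
\begin{equation}\label{pencil}
\mathbf Mp_k=\mathbf Lp_{k+1},\qquad
\mathbf M=\begin{bmatrix}A&0\\-Q&I\end{bmatrix},\quad
\mathbf L=\begin{bmatrix}I&\bar BR^{-1}B'\\0&I_N\otimes A'\end{bmatrix}.
\end{equation}
Let $\cS$ be the space of initial values of square-summable solutions of \eqref{pencil}. The solution of least norm starting at $p\in\cS$ depends linearly on $p$, and its tails are again of least norm. It therefore has the form $(\Lambda^kp)_{k\ge0}$ for a Schur stable linear map $\Lambda:\cS\to\cS$. Its states and controls are $z_k=O\Lambda^kp$ for a linear map $O$.

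The pencil is \emph{regular} if $\det(\mathbf M-\zeta\mathbf L)\not\equiv0$. In that case the Weierstrass form shows that a solution of \eqref{pencil} is determined by its initial value, and that $\cS$ is the stable deflating subspace.

Let $\LCS_K$ be the problem of solving \eqref{dyn} and \eqref{lcs} for $k<K$, subject to
\begin{equation}\label{term}
p_K\in\cS,\qquad CO\Lambda^jp_K+r>0\quad\text{for all }j\ge0 .
\end{equation}
For $r>0$ and a given $p_K$, only finitely many $j$ need to be tested. Under \cite[Assumption~3]{M}, the pencil is regular and $\cS$ is a graph $\lambda=Px$ over $\R^n$. Then $\LCS_K$ is the problem in \cite[Theorem~5]{M}, with multipliers as in Remark~\ref{r:blocks}.

\begin{theorem}\label{t:finite}
Let Assumption~\ref{a:basic} hold and let $r>0$.
\begin{enumerate}
\item[(i)] Every solution of $\LCS_K$, continued by $z_{K+j}=O\Lambda^jp_K$, is an OL-GNE.
\item[(ii)] An OL-GNE exists if and only if $\LCS_K$ is solvable for some $K$.
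\item[(iii)] Suppose that the pencil is regular. If an OL-GNE satisfies $Cz_k+r>0$ for all $k\ge K$, it is obtained from $\LCS_K$. In particular, each OL-GNE is obtained for all sufficiently large $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
With zero multipliers for $k\ge K$, the continuation in (i) is a square-summable solution of the LCS, so Theorem~\ref{t:suf} applies. Conversely, let $z$ be an OL-GNE and take $\lambda,\mu$ from Theorem~\ref{t:nec}. If $Cz_k+r>0$ for $k\ge K$, as is true for large $K$, then $\mu_k=0$ for $k\ge K$, and so $p_K\in\cS$. Since $p_K\to0$ and $\sup_j\|O\Lambda^j\|<\infty$, \eqref{term} holds for large $K$. This proves (ii). For a regular pencil, the tail of $z$ coincides with $(O\Lambda^jp_K)_{j\ge0}$, which proves (iii).
\end{proof}

\section{Existence of Equilibria}\label{s:exist}
\subsection{A Frequency-Domain Condition}
Let $G^i(\zeta)=(\zeta I-A)^{-1}B^i$ and $G=[G^1\ \cdots\ G^N]$. The map from the controls to the players' own cost gradients has the symbol
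\[
\Phi(\zeta)=R+\big[G^i(\zeta)^*Q^iG^j(\zeta)\big]_{i,j=1}^N,\qquad\zeta\in\T .
\]

\begin{assumption}\label{a:freq}
There are weights $w_i>0$, a real matrix $Q^0$, a number $\alpha>0$, and numbers $h_j\ge0$, $|j|\le L$, with $\theta:=\sum_jh_j<1$, such that the following hold for $W=\oplus_iw_iI_{m_i}$ and $Z(\zeta)=1-\sum_jh_j\zeta^{-j}$.
\begin{enumerate}
\item[(i)] No function $(w_iQ^i-Q^0)G^i$ has a pole on $\T$.
\item[(ii)] $\He(\overline ZW\Phi)\succeq\alpha(I+G^*G)$ at every $\zeta\in\T$ that is not an eigenvalue of $A$.
\end{enumerate}
\end{assumption}

\begin{remark}
The assumption does not involve the constraints. If $A$ has no eigenvalue on $\T$, it reduces to $\He(\overline ZW\Phi)\succ0$ on $\T$. This inequality is affine in $h$ for fixed $W$, and linear in $W$ for fixed $h$. The case $h=0$ is the strong form of Rosen's weighted monotonicity \cite{Rosen}. In general, $Z$ is a Zames--Falb multiplier \cite{ZF,WB}.
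\end{remark}

Define
\[
\Psi=\begin{bmatrix}Q^0&\big[(w_1Q^1-Q^0)G^1\ \cdots\ (w_NQ^N-Q^0)G^N\big]\\0&WR\end{bmatrix},
\]
and consider the variational inequality
\begin{equation}\label{vi}
z\in\cC(x_0),\qquad\ip{z}{\Psi(y-z)}\ge0\quad\text{for all }y\in\cC(x_0).
\end{equation}
As an operator, $Zz=z-h*z$, where $h*z=\sum_jh_jS^jz$. The idea is to test \eqref{vi} with a trajectory close to $h*z$. This average of shifts of $z$ takes values in $\cP$, because $\cP$ is convex, contains the origin and does not depend on time.

For a sequence $z$ on $\mathbb Z$, let $(\cR z)_k=x_{k+1}-Ax_k-\bar Bu_k$ be its residual in the dynamics. Fix $F$ such that $A_F=A+\bar BF$ is Schur stable, and fix $c_F$ and $\nu\in(0,1)$ with $\|\col{I,F}A_F^k\|\le c_F\nu^k$. Then
\[
(\cJ d)_k=\col{I,F}\sum_{j<k}A_F^{k-1-j}d_j
\]
defines a bounded right inverse $\cJ$ of $\cR$ on $\ell^2(\mathbb Z)$. In this subsection, constants depend only on the matrices of the game, on $F$ and on the data in Assumption~\ref{a:freq}, unless stated otherwise. We need three lemmas.

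\begin{lemma}\label{l:form}
Let Assumptions~\ref{a:basic} and~\ref{a:freq} hold.
\begin{enumerate}
\item[(i)] Every solution of \eqref{vi} is an OL-GNE.
\item[(ii)] If $z\in\ell^2(\mathbb Z)$ and $\cR z=0$, then $\ip{z}{\Psi Zz}\ge\alpha\|z\|^2$. For every $z\in\ell^2(\mathbb Z)$,
\begin{equation}\label{coer}
\tfrac\alpha2\|z\|^2\le\ip{z}{\Psi Zz}+c\|\cR z\|^2 .
\end{equation}
\item[(iii)] The pencil in \eqref{pencil} is regular.
\end{enumerate}
\end{lemma}
\begin{proof}
If $z\in\ell^2(\mathbb Z)$ and $\cR z=0$, then $\hat x=G\hat u$ almost everywhere on $\T$. Hence
\begin{equation}\label{psi}
\Psi\hat z=\col{\textstyle\sum_iw_iQ^iG^i\hat u^i,\ WR\hat u},\qquad
\hat z^*\Psi\hat z=\hat u^*\Phi^*W\hat u .
\end{equation}

(i) Applied to $\delta\in\cV^i$, the first identity gives $\ip{z}{\Psi\delta}=w_ig^i(\delta)$. So \eqref{vi} implies \eqref{foc}.

(ii) The first claim follows from \eqref{psi}, Parseval's identity and Assumption~\ref{a:freq}(ii). For general $z$, put $e=\cJ\cR z$. The bounded quadratic form $\varphi(y)=\ip{y}{\Psi Zy}-\alpha\|y\|^2$ is nonnegative at $z-e$. Thus $\varphi(z)\ge-c\|e\|(\|z\|+\|e\|)\ge-\frac\alpha2\|z\|^2-c\|\cR z\|^2$.

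(iii) Let $\zeta\in\T$ not be an eigenvalue of $A$, and let $(\mathbf M-\zeta\mathbf L)\col{x,\lambda}=0$. Put $u=-\zeta R^{-1}B'\lambda$. Then $x=Gu$ and $\zeta\lambda^i=(\bar\zeta I-A')^{-1}Q^ix$, so $\Phi(\zeta)u=0$. Assumption~\ref{a:freq}(ii) gives $u=0$, and therefore $x=0$ and $\lambda=0$.
\end{proof}

The next lemma bounds the last time at which a constraint can be active.

\begin{lemma}\label{l:hor}
Let Assumptions~\ref{a:basic} and~\ref{a:freq} hold, let $r>0$, and let $z$ solve \eqref{vi}. Then $Cz_k+r>0$ for all $k\ge c\|z\|^2/\rho^2$.
\end{lemma}
\begin{proof}
Let $\psi_s=\sum_{j\ge s}\|\Psi_{-j}\|$, which is summable over $s\ge1$, and put
\[
\omega_k=\sum_{j=0}^L|z_{k+j}|+\sum_{s\ge1}\psi_s|z_{k-s}| .
\]
By Young's convolution inequality, $\|\omega\|\le c\|z\|$.

Fix $k\ge0$. Let $z^+$ equal $z$ from time $k$ on and vanish earlier. Let $\bar z=h*z^+$, and let $f$ equal $\bar z$ before time $k$ and vanish from time $k$ on. The only possibly nonzero entry of $\cR z^+$ is $x_k$, and $\cR\bar z=h*\cR z^+$. Also, $f$ depends only on $z_k,\dots,z_{k+L-1}$. Hence $\|\cR z^+\|$, $\|\cR\bar z\|$ and $\|f\|$ are at most $\omega_k$. Define
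\[
e=\cJ\cR(z^+-\bar z+f),\qquad \delta=\bar z-f+e-z^+=-Zz^++e-f .
\]
Then $\|e\|\le c\,\omega_k$, both $e$ and $\delta$ vanish before time $k$, and $\cR\delta=0$. Thus $\delta\in\cV$. For $j\ge k$ we have $z_j+\delta_j=\bar z_j+e_j$ and $\bar z_j\in\theta\cP$. So $z+\delta\in\cC(x_0)$ provided that $\|e\|\le(1-\theta)\rho$.

In that case \eqref{vi} gives
\[
\ip{z^+}{\Psi Zz^+}\le\ip{z^+}{\Psi(e-f)}+\ip{z-z^+}{\Psi\delta}\le c\,\omega_k(\|z^+\|+\omega_k),
\]
where we used $|(\Psi\delta)_{k-s}|\le\psi_s\|\delta\|$ for $s\ge1$. By \eqref{coer}, $\|z^+\|\le c\,\omega_k$.

Hence there is a constant $c_1$ such that $\omega_k\le\rho/c_1$ implies $|z_j|\le\rho$ for all $j\ge k$. At most $c_1^2\|\omega\|^2/\rho^2$ indices $k\ge0$ violate $\omega_k\le\rho/c_1$. So some $k\le c_1^2\|\omega\|^2/\rho^2$ satisfies it.
\end{proof}

For $D\ge\rho$, let $\cP_D=\{y\in\cP:|y|\le D\}$, and put $\varepsilon=\rho/(2c_F)$. From a small state, one can merge into any bounded feasible trajectory without violating the constraints.

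\begin{lemma}\label{l:merge}
Let Assumption~\ref{a:basic} hold and let $r>0$. There are $\tau\in(0,1)$ and $c$, depending also on $D$ and $\rho$, with the following property. Let $\bar z$ solve \eqref{dyn} for $k\ge0$ with values in $\cP_D$, and let $|x|\le\varepsilon$. Then there is a solution $y$ of \eqref{dyn} with initial state $x$ and values in $\cP_D$ such that
\[
\|y-\bar z\|\le c\Big(|x|+\sum_{k\ge0}\tau^k|\bar z_k|\Big).
\]
\end{lemma}
\begin{proof}
Choose $\tau\in(\nu,1)$ with $c_FD(1-\tau)/(\tau-\nu)\le\rho/2$. Let $\bar x$ be the state of $\bar z$, and define
\[
\xi_0=x,\qquad\xi_{k+1}=A_F\xi_k-(1-\tau)\tau^k\bar x_{k+1},\qquad e_k=\col{I,F}\xi_k .
\]
Then $y_k=(1-\tau^k)\bar z_k+e_k$ solves \eqref{dyn} with initial state $x$. Moreover,
\[
|e_k|\le c_F\nu^k|x|+c_F(1-\tau)\sum_{j<k}\nu^{k-1-j}\tau^j|\bar z_{j+1}|\le\rho\tau^k .
\]
So $y_k$ is a convex combination of $\bar z_k$ and $\tau^{-k}e_k$, both of which lie in $\cP_D$. Summing the first inequality over $k$ bounds $\sum_k|y_k-\bar z_k|$, and hence $\|y-\bar z\|$, as claimed.
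\end{proof}

For $x_0\in\X_0$, let $\cE(x_0)=\min\{\|y\|^2:y\in\cC(x_0)\}$. This quantity does not involve the costs, and any feasible trajectory bounds it from above.

\begin{theorem}\label{t:exist}
Let Assumptions~\ref{a:basic} and~\ref{a:freq} hold, and let $x_0\in\X_0$. Suppose that either
\begin{enumerate}
\item[(a)] $h=0$, or
\item[(b)] $r>0$, and there is $D$ such that $|y_k|\le D$ for all $y\in\cC(x_0)$ and all $k$.
\end{enumerate}
Then the game has an OL-GNE. If $r>0$, such an equilibrium is obtained from $\LCS_K$ for every
\begin{equation}\label{Kbound}
K\ge c\,(1+\cE(x_0)),
\end{equation}
where $c$ depends only on the matrices of the game, $\rho$, the data in Assumption~\ref{a:freq} and, in case (b), $D$.
\end{theorem}
\begin{proof}
It suffices to find a solution of \eqref{vi} with $\|z\|^2\le c(1+\cE(x_0))$. The claims then follow from Lemmas~\ref{l:form} and~\ref{l:hor} and Theorem~\ref{t:finite}(iii). Let $y^0\in\cC(x_0)$ attain $\cE=\cE(x_0)$.

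In case (a) we use Stampacchia's theorem \cite{LS}: a variational inequality given by a bounded coercive bilinear form and a continuous linear term has a unique solution on any nonempty closed convex subset of a Hilbert space. By Lemma~\ref{l:form}(ii), it applies on $\cC(x_0)-y^0\subset\cV$ and yields a solution $z$ of \eqref{vi}. For $\delta=z-y^0$ we get $\alpha\|\delta\|^2\le\ip{\delta}{\Psi\delta}\le-\ip{y^0}{\Psi\delta}$. Hence $\|z\|\le(1+\|\Psi\|/\alpha)\sqrt\cE$.

In case (b) we may assume $D\ge\rho$, and constants may now depend on $D$ and $\rho$. We proceed in three steps.

\noindent\textbf{Step 1:} We solve a discounted problem. Let $\mathcal B$ be the set of all solutions of \eqref{dyn} from $x_0$ with values in $\cP_D$, square-summable or not. Then $\mathcal B\cap\ell^2=\cC(x_0)$. For $\sigma\in(0,1)$ let $(\Delta_\sigma y)_k=\sigma^ky_k$. The set $\Delta_\sigma\mathcal B$ is nonempty, convex and compact in $\ell^2$. Let $\Pi$ be the metric projection onto it. By Schauder's theorem, the continuous self-map $y\mapsto\Pi(y-\Psi^*y)$ of this set has a fixed point $\tilde z^\sigma=\Delta_\sigma z^\sigma$, with $z^\sigma\in\mathcal B$. Thus
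\begin{equation}\label{dvi}
\ip{\tilde z^\sigma}{\Psi\Delta_\sigma(y-z^\sigma)}\ge0\qquad\text{for all }y\in\mathcal B .
\end{equation}

\noindent\textbf{Step 2:} We bound $\tilde z^\sigma$ as $\sigma\to1$. The sequence $\bar z=h*z^\sigma$ takes values in $\cP_D$, vanishes for $k<-L$, and solves \eqref{dyn} for $k\ge L$. There is an integer $T\in[L,L+\cE/\varepsilon^2]$ with $|y^0_T|\le\varepsilon$. Let $y\in\mathcal B$ follow $y^0$ before time $T$ and then merge into $\bar z$ as in Lemma~\ref{l:merge}. Then, in $\ell^2(\mathbb Z)$,
\[
\|y-\bar z\|\le\sqrt\cE+D\sqrt{T+L}+c\le c\sqrt{1+\cE}.
\]
Since $\|\tilde z^\sigma\|\le D(1-\sigma^2)^{-1/2}$, we have $(1-\sigma)\|\tilde z^\sigma\|\to0$. Consequently,
\begin{align*}
\|\Delta_\sigma\bar z-h*\tilde z^\sigma\|&\le\sum_jh_j|\sigma^j-1|\,\|\tilde z^\sigma\|=o(1),\\
\|\cR\tilde z^\sigma\|&\le|x_0|+(\sigma^{-1}-1)\|\tilde z^\sigma\|\le\sqrt\cE+o(1).
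\end{align*}
Inserting $y$ in \eqref{dvi} gives
\[
\ip{\tilde z^\sigma}{\Psi Z\tilde z^\sigma}\le\ip{\tilde z^\sigma}{\Psi(\Delta_\sigma y-h*\tilde z^\sigma)}
\le\|\Psi\|\,\|\tilde z^\sigma\|\big(\sigma^{-L}\|y-\bar z\|+o(1)\big).
\]
Together with \eqref{coer}, this yields
\[
b:=\limsup_{\sigma\to1}\|\tilde z^\sigma\|\le c\sqrt{1+\cE}.
\]

\noindent\textbf{Step 3:} We pass to the limit. Along a sequence $\sigma\to1$, $z^\sigma$ converges pointwise to some $z\in\mathcal B$. By Step~2, $\|z\|\le b$ and $\tilde z^\sigma\to z$ weakly. In particular $z\in\cC(x_0)$.

Let $y\in\cC(x_0)$, and take any $T$ with $|y_T|\le\varepsilon$. Let $y^\sigma\in\mathcal B$ follow $y$ before time $T$ and then merge into $z^\sigma$. By Lemma~\ref{l:merge}, the part of $y^\sigma-z^\sigma$ from time $T$ on has norm at most $c(|y_T|+\sum_k\tau^k|z^\sigma_{T+k}|)$. By dominated convergence, this bound tends to
\[
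\eta_T=c\Big(|y_T|+\sum_{k\ge0}\tau^k|z_{T+k}|\Big).
\]
The part of $\Delta_\sigma(y^\sigma-z^\sigma)$ before time $T$ converges in norm to $(y-z)\mathbf 1_{k<T}$. Inserting $y^\sigma$ in \eqref{dvi} and letting $\sigma\to1$, we obtain
\[
\ip{z}{\Psi\big((y-z)\mathbf 1_{k<T}\big)}\ge-\|\Psi\|\,b\,\eta_T .
\]
As $T\to\infty$, $\eta_T\to0$, and \eqref{vi} follows.
\end{proof}

\begin{remark}
Existence in case (a) is the standard monotone argument; the new parts are case (b) and the bound \eqref{Kbound}. The bound $D$ exists if $\cP$ is bounded. It also exists if the constraints bound the controls and $A$ has no eigenvalue on $\T$, since the stable part of a square-summable state can be solved forward in time and its unstable part backward.
\end{remark}

\begin{remark}
Case (a) does not need Assumption~\ref{a:cq}, and its equilibrium $z$ is a limit of solutions of finite problems even when it has no multipliers. Add $t>0$ to every entry of $r$, and let $z^t$ solve the corresponding problem \eqref{vi}. By the proof above, $z^t$ is obtained from some $\LCS_K$ and is bounded as $t\to0$. Its weak cluster points lie in $\cC(x_0)$, and $\alpha\|z^t-z\|^2\le-\ip{z}{\Psi(z^t-z)}$. By \eqref{vi}, $z^t\to z$ in $\ell^2$.
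\end{remark}

\subsection{Undecidability in the General Case}
Theorem~\ref{t:finite} justifies increasing $K$ until $\LCS_K$ becomes solvable, as proposed in \cite{M}. We now show that, in general, one cannot know when to abandon this search. We use Minsky's theorem \cite[Ch.~14]{Minsky}: there is a two-counter machine for which it is undecidable whether it halts from given counter values. Each instruction of such a machine either halts, or increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not.

Simulation of machines by saturated linear systems is due to Siegelmann and Sontag \cite{SS}; see also \cite{BBKT}. We need a version with a nilpotent matrix. Let $\sat$ be the entrywise projection onto $[-1,1]$.

\begin{lemma}\label{l:sim}
There is a rational matrix $\Gamma$ with $\Gamma^2=0$ and the following property. From the initial counter values one can compute a rational vector $v_0$, with entries in $[-1,1]$, such that the orbit $v_{k+1}=\sat(\Gamma v_k)$ is in $\ell^2$ if and only if Minsky's machine halts. If $v_k=0$, the machine halts within $k+1$ steps.
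\end{lemma}
\begin{proof}
Encode a configuration by $e=\col{s,a_1,a_2}$, where $s$ is the indicator vector of the current instruction and $a_j=2^{-n_j}$ for the counter value $n_j$. Let the successor of a halting configuration be $0$, and let the successor of $0$ be $0$. Put $\chi_j=1$ if $a_j=1$, and $\chi_j=0$ otherwise.

The next code is a sum of contributions of the non-halting instructions $q$. An increment of counter $j$ contributes $s_q$ to the next instruction and $s_qa_j/2$ to $a_j$. A test of counter $j$ contributes $s_q\chi_j$ and $s_q-s_q\chi_j$ to its two branches, and $2s_qa_j-s_q\chi_j$ to $a_j$. Both contribute $s_qa_{3-j}$ to $a_{3-j}$. With $\dz(t)=t-\sat(t)$,
\[
s_q=\dz(2s_q),\qquad s_qa_j=\dz(s_q+a_j),\qquad s_q\chi_j=2\dz(s_q/2+a_j).
\]
Thus $e_{k+1}=X_1\dz(X_2e_k)$ for rational matrices $X_1,X_2$, and the entries of $X_2e_k$ lie in $[0,2]$. On this interval $\dz(t)=2\sat(t/2)-\sat(t)$. Set
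\[
U=\col{X_2/2,\,X_2},\qquad Y=X_1[\,2I\ \ {-I}\,],\qquad\Gamma=UY,\qquad v_k=\sat(Ue_k).
\]
Then $YU=0$, so $\Gamma^2=0$. Also $e_{k+1}=Yv_k$, and hence $v_{k+1}=\sat(\Gamma v_k)$. If the machine halts, $v_k$ is eventually zero. Otherwise $|Yv_k|\ge1$ for all $k$. Finally, $v_k=0$ implies $e_{k+1}=0$.
\end{proof}

\begin{theorem}\label{t:undec}
There is a two-player game \eqref{game} with rational data, nilpotent $A$, $Q^i\succ0$, $R^{ii}=I$, and the entrywise constraints $-1\le u^i_k\le1$, with the following properties.
\begin{enumerate}
\item[(i)] It satisfies Assumptions 1--3 of \cite{M}, and $\X_0=\R^n$.
\item[(ii)] It is undecidable whether a given rational $x_0\in[-1,1]^n$ admits an OL-GNE.
\item[(iii)] No total computable function of $x_0$ bounds the least $K$ for which $\LCS_K$ is solvable, over those rational $x_0\in[-1,1]^n$ that admit an OL-GNE.
\end{enumerate}
\end{theorem}
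\begin{proof}
Let the state be $x_k=\col{u_{k-1},u_{k-2}}$, so that $A^2=0$. For $\{i,j\}=\{1,2\}$, take $R^{ij}=0$ and
\[
x_k'Q^ix_k=|x_k|^2+|u^i_{k-1}-4\Gamma u^j_{k-2}|^2 .
\]
The terms of $2J^i$ containing $u^i_k$ add up to $3|u^i_k|^2+|u^i_k-4\Gamma u^j_{k-1}|^2$. Hence, up to a finite term that player $i$ cannot influence,
\begin{equation}\label{track}
J^i=2\sum_{k\ge0}|u^i_k-\Gamma u^j_{k-1}|^2 .
\end{equation}

(i) The zero control is always admissible, $A$ is Schur stable, and each player's constraints involve her own control. So \cite[Assumption~1]{M} holds. The stabilizing Riccati solution of player $i$ dominates $Q^i\succ0$, which gives \cite[Assumption~2]{M}. As $A^2=0$, system \eqref{pencil} is equivalent to the dynamics together with
\[
\lambda^i_k=Q^ix_k+A'Q^ix_{k+1},\qquad u^i_k=\Gamma u^j_{k-1}.
\]
It has exactly one solution for each $x_0$, and this solution is eventually zero because $\Gamma^2=0$. There is no nonzero constant solution, so $\det(\mathbf M-\mathbf L)\neq0$. Thus the pencil is regular and $\cS$ is a graph over $\R^n$, which is \cite[Assumption~3]{M}.

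(ii) Let $x_0$ be given by $u^1_{-1}=u^2_{-1}=v_0$ and $u_{-2}=0$. By \eqref{track}, the unique best response to $u^j\in\ell^2$ is $u^i_k=\sat(\Gamma u^j_{k-1})$. The only candidate equilibrium is therefore $u^1_k=u^2_k=v_{k+1}$. It is an OL-GNE exactly when it is square-summable, that is, when the machine halts.

(iii) If $\LCS_K$ is solvable for this $x_0$, then $u^i_k=\Gamma u^j_{k-1}$ for $k\ge K$, so $v_{K+2}=u^i_{K+1}=0$. The machine then halts within $K+3$ steps. A computable bound on $K$ would thus decide halting.
\end{proof}

\section{Illustrations}\label{s:ex}
All examples have two players with scalar controls, $R^{ii}=1$, and $R^{ij}=0$ for $j\neq i$.

\begin{example}[An equilibrium without multipliers]\label{e:cq}
Let $x=\col{a,b}$, with $a_{k+1}=u^1_k$, $b_{k+1}=b_k/2$ and $x_0=\col{0,2}$. Let $x'Q^ix=(a-b)^2+b^2$, and impose $2a_k-u^1_k\ge0$ and $u^2_k+1\ge0$. Assumptions 1 and 2 of \cite{M} hold, since $A$ is Schur stable and $Q^i\succ0$.

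The first constraint says that $u^1_0\le0$ and $u^1_k\le2u^1_{k-1}$. Its only square-summable solution is $u^1=0$, so $u=0$ is the unique OL-GNE. Let $\mu_k$ be the multiplier of player~1 for this constraint, and let $\lambda_k$ be the first entry of her costate. Then \eqref{lcs1} and \eqref{lcs2} give $\lambda_k=-2^{1-k}-2\mu_k$ and $\lambda_{k+1}=-\mu_k$. Hence
\[
2^{k+1}\mu_{k+1}=2^k\mu_k-1\qquad\text{for all }k\ge0,
\]
which is impossible with $\mu\ge0$. So no solution of the LCS, summable or not, corresponds to the equilibrium. Assumption~\ref{a:cq} cannot be omitted from Theorem~\ref{t:nec}.
\end{example}

\begin{example}[Existence without monotonicity]\label{e:zf}
Let $x_k=\col{u_{k-1},\dots,u_{k-4}}$ and, for $\{i,j\}=\{1,2\}$ and $\kappa>0$,
\[
x_k'Q^ix_k=\big(u^i_{k-2}+\kappa(2u^j_{k-1}-u^j_{k-2}-2u^j_{k-3}+u^j_{k-4})\big)^2 .
\]
With $Z(\zeta)=1-\zeta^{-1}/2$, we find
\[
\Phi=2\begin{bmatrix}1&\beta\\\beta&1\end{bmatrix},\qquad\beta(\zeta)=\kappa Z(\zeta)(\zeta-\zeta^{-1}).
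\]
On $\T$ the number $\overline Z\beta$ is purely imaginary, so $\He(\overline Z\Phi)=2(\operatorname{Re}Z)I\succeq I$. Thus Assumption~\ref{a:freq} holds for every $\kappa$. By Theorem~\ref{t:exist}(b), an OL-GNE exists for all constraints \eqref{con} with $r>0$ that bound the controls, and for all $x_0\in\X_0$.

On the other hand, $\operatorname{Re}\beta=-\kappa$ at $\zeta=\sqrt{-1}$. At this point
\[
\det\He(W\Phi)=4w_1w_2-|w_1\beta+w_2\bar\beta|^2\le4w_1w_2(1-\kappa^2).
\]
For $\kappa>1$, the game is therefore not monotone for any choice of weights.
\end{example}

\begin{example}[The order of the horizon bound]\label{e:sharp}
Let $x_{k+1}=2x_k+u^1_k+u^2_k$, $Q^i=1$ and $|u^i_k|\le1/2$. Here $\Phi=I+G^*G$, so Assumption~\ref{a:freq} holds with $h=0$. In contrast, \cite[Assumption~3]{M} fails, because $x_k=0$, $\lambda^1_k=-\lambda^2_k=2^{-k}$ solves \eqref{pencil}.

Take $x_0=1-2^{-T}$ with $T\ge2$. The controls $u^i_k=-1/2$ bring the state to zero in $T$ steps, so $\cE(x_0)\le3T/2$. Every feasible trajectory has $x_k\ge1-2^{k-T}\ge3/4$ for $k\le T-2$, so $\cE(x_0)\to\infty$ as $T\to\infty$.

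Solutions of \eqref{pencil} satisfy $2x_{k+2}-7x_{k+1}+2x_k=0$, whose stable root lies in $(0,1/2)$. A solution of $\LCS_K$ therefore has $1\ge|u^1_K+u^2_K|\ge\frac32|x_K|$, that is, $|x_K|\le2/3$. It follows that $K\ge T-1\ge\frac23\cE(x_0)-1$. The linear order in \eqref{Kbound} cannot be lowered in general.
\end{example}

\section{Conclusion}\label{s:concl}
Under a constraint qualification that is void for a strictly feasible origin, the OL-GNE of \eqref{game} are exactly the trajectories of the square-summable solutions of the LCS. For a strictly feasible origin, existence is equivalent to solvability of a finite problem for some horizon. If, in addition, the feasible trajectories are uniformly bounded and the frequency-domain condition holds, every feasible initial state has an equilibrium and the horizon is bounded a priori. This condition is only sufficient, and by Theorem~\ref{t:undec} no decidable condition can be both necessary and sufficient for the whole class. We leave open for which unbounded constraint sets Theorem~\ref{t:exist} remains true with $h\neq0$.

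\end{document}
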